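# Ultrametricity at the algorithmic threshold of the *symmetric* binary perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

In [St26b], ultrametric overlap gap properties ($ult$-OGPs) are proposed as the geometry behind the algorithmic threshold of the *symmetric binary perceptron* (SBP). There, as in other work on branching OGPs, ultrametricity is a choice made by the analyst. We prove that it is forced.

Let $\alpha_*(\kappa)$ be the threshold of Lipschitz algorithms, and let the margin be any $\kappa\geq 1$. Suppose that a Lipschitz algorithm outputs $k$ solutions at a constraint density close to $\alpha_*$. We show that, up to signs, their overlap matrix is close to ultrametric, however large the Lipschitz constant is. Conversely, every ultrametric matrix is realized up to $\alpha_*$. Thus an overlap pattern survives up to the threshold if and only if it is ultrametric. This is an algorithmic counterpart of Parisi ultrametricity.

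We also determine the joint law of the margins of the $k$ solutions. For every such algorithm it is given by one universal functional of the branching Brownian motion indexed by the overlap tree. As a consequence, every nearly optimal algorithm exhibits disorder chaos. The algorithmic results follow from a geometric theorem about all deep and wide trees in the solution space of a single instance.

**Index Terms: Symmetric binary perceptrons; ultrametricity; overlap gap property; algorithmic threshold; disorder chaos.**

## 1 Introduction

Perceptrons are among the simplest learning models in which solutions can exist and still be out of reach of known efficient methods. Explanations of this gap are usually geometric, and the sharpest ones involve ultrametric trees. This paper explains why it is trees that appear.

### 1.1 Satisfiability and algorithmic thresholds

The satisfiability threshold of the SBP is known [APZ19, PX21, ALS21]. For the canonical margin $\kappa=1$ it is about $1.8159$. Parametric random duality theory (RDT) predicts an algorithmic threshold near $1.6$ [St26a]. In [St26b], union bounds for ultrametric configurations of solutions are found to follow the RDT values closely. It is conjectured there that the thresholds for $s$-level configurations converge to the algorithmic threshold, and that the RDT parameters describe an actual ultrametric structure.

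This raises a basic question. *Are the solutions that algorithms find at the threshold really organized ultrametrically?* Trees could be just one convenient family among many patterns that algorithms realize.

At low density that is the case. Split the columns into blocks of relative sizes $0.1,0.1,0.8$, and solve each block so that it contributes at most $\kappa/3$ to every margin. Flipping the first block, the second block, or neither gives three solutions with the non-ultrametric overlaps $0.8,0.8,0.6$. We show that all such patterns disappear strictly before the threshold.

### 1.2 Relevant prior work

#### 1.2.1 Overlap gap properties and Lipschitz algorithms

OGPs were introduced as algorithmic obstructions in [GS17] and studied for the SBP in [GKPX22]. A replica theory for one level is given in [MP26]. The branching OGP locates the exact threshold of Lipschitz algorithms in spin glasses [HS21, HS23].

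The closest earlier work is by Huang, Sellke and Sun [HSS26]. They characterize, through a stochastic control problem, the margin laws that a *single* output of a Lipschitz algorithm can have (see also [MZ24] for the spherical case). Zhang and Sun [ZS26] reformulate the problem for the asymmetric perceptron in terms of remaining variances. They describe a suitably selected optimizer and compute the threshold.

#### 1.2.2 Ultrametricity

Ultrametricity of Gibbs measures was predicted in [MPSTV84]. Panchenko [Pa13] derived it from the Ghirlanda–Guerra identities. These are equilibrium identities, and they are not available for outputs of algorithms.

For spin glasses it is known that optimal algorithms *can* produce ultrametric configurations [AM20, Se24], and that full branching trees are needed to prove sharp hardness [HS21]. To our knowledge, the statement that optimal algorithms can produce *nothing else* has not been proved for any perceptron or $p$-spin model.

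### 1.3 Contextualization of our contributions

Our results hold whenever $\alpha_*(\kappa)>1$. Proposition 1 shows that this includes every $\kappa\ge1$.

- **Ultrametricity and universality (Theorem 3).** Near $\alpha_*$, any $k$ solutions output by a Lipschitz algorithm satisfy $|Q_{ij}|\geq\min(|Q_{il}|,|Q_{lj}|)$ up to a small error, where $Q$ is their overlap matrix. Their symmetrized joint margin law is determined by $Q$. The outputs may come from different algorithms with shared randomness, or from one dynamics at $k$ different times.
- **Exact characterization (Theorem 4).** A pattern is realizable at all densities below $\alpha_*$ if and only if it is ultrametric up to signs.
- **Chaos (Corollary 1).** Every nearly optimal Lipschitz algorithm has nearly orthogonal outputs on $\rho$-correlated instances, for each fixed $\rho<1$.
- **Geometry (Theorem 2).** The same rigidity holds, with no algorithm present, for every deep and wide tree of $k$-tuples of solutions.
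- **Uniqueness (Theorem 1).** The control problem at the threshold has exactly one solution.

The mechanism is as follows. At the threshold, each solution uses its full budget at every level of the tree. Two such solutions can make correlated moves only if all their row volatilities coincide. A Girsanov argument then shows that they have agreed, up to sign, since the root.

## 2 SBP – basics

### 2.1 Solutions and algorithms

Let $G\in\mathbb R^{m\times n}$ have independent standard normal entries, with $m=\lfloor\alpha n\rfloor$. Put $\mathbb B^n=\{\pm1/\sqrt n\}^n$. A solution is an $x\in\mathbb B^n$ with $|Gx|\le\kappa\mathbf 1$.

A matrix $X\in\mathbb R^{n\times k}$ is an **$\epsilon$-tuple** if each of its columns $x$ satisfies
$$\operatorname{dist}(x,\mathbb B^n)\le\epsilon,\qquad \operatorname{dist}(Gx,[-\kappa,\kappa]^m)\le\epsilon\sqrt n .$$
Tuples of exact solutions are included.

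A **Lipschitz algorithm** is a sequence of maps $A(G,\omega)\in\mathbb R^{n\times k}$ that are $L/\sqrt n$-Lipschitz in Euclidean norms, for some $L$ independent of $n$. Here $\omega$ is an independent standard Gaussian vector. The algorithm is an **$\epsilon$-solver** if its output is an $\epsilon$-tuple with probability tending to one (w.h.p.).

We write $\mathbb W_1,\mathbb W_2$ for Wasserstein distances and $\|\cdot\|_\infty$ for the largest absolute entry of a matrix. Constants $C$, and those in $O(\epsilon)$, never depend on $L$.

### 2.2 The algorithmic threshold as a control problem

Let $B$ be a Brownian motion on $[0,1]$ with filtration $(\mathcal F_t)$. For a square integrable functional $F$ of $B$, write
$$F_t=\mathbb E[F|\mathcal F_t]=\mathbb EF+\int_0^t\sigma^F\,dB .$$
Let $B^{[t]}$ be $B$ with its increments after $t$ resampled. Set
$$a_F(t)=\|1-\sigma^F_t\|_2,\qquad r_F(t)=\mathbb E\sigma^F_t,\qquad q_F(t)=1-\mathbb E|F(B)-F(B^{[t]})| .$$
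As functions of $F$, these are convex, linear and concave, respectively. Approximating $F$ by continuous functionals shows that $q_F$ is continuous in $t$.

The row and column controls are
$$\mathcal X=\{F:\mathbb EF=0,\ |F|\le\kappa\},\qquad \mathcal Y=\{p:\mathbb Ep=0,\ |p|\le1,\ q_p(t)\ge t\ \text{for all }t\}.$$
Both sets are convex and weakly compact in $L^2$. Define
$$\alpha_*(\kappa)=\sup\{\alpha:\ \sqrt\alpha\,a_F\le r_p\ \text{a.e. for some }(F,p)\in\mathcal X\times\mathcal Y\}.\tag{1}$$
This is finite, since $\int a_F^2=\mathbb E(F-B_1)^2\geq \mathbb E(|B_1|-\kappa)_+^2$ and $\int r_p^2\le1$. It is attained by weak compactness. A pair attaining it is called **optimal**.

Controls in larger filtrations reduce to this form.

**Lemma 1.** *Let $\tilde B$ be a Brownian motion of a filtration $(\mathcal G_t)$. Let $\Xi$ be bounded and $\mathcal G_1$-measurable, and put $\Xi_t=\mathbb E[\Xi|\mathcal G_t]$. Let $\int\sigma\,d\tilde B$ be the component of $\Xi$ in the space of stochastic integrals with $\mathcal G$-predictable integrands. Define the **projection** $F$ by $F(\tilde B)=\mathbb E[\Xi|\tilde B]$.*

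*(a) For a.e. $t$, $a_F(t)\le\|1-\sigma_t\|_2$, with equality only if $\sigma_t=\sigma^F_t$. Also*
$$\int_u^va_F^2\le\mathbb E(\Xi_v-\Xi_u-\tilde B_v+\tilde B_u)^2,\qquad\int_u^vr_F=\mathbb E[\Xi(\tilde B_v-\tilde B_u)].$$

*(b) If $|\Xi|=1$, then $q_F(t)\ge\mathbb E\Xi_t^2$.*

*(c) Let $|p|\le1$, let $\upsilon$ be independent and uniform on $[-1,1]$, and let $\mathcal G_t=\mathcal F_t\vee\sigma(\upsilon)$. Then $Y=\operatorname{sign}(p-\upsilon)$ has projection $p$, and $\mathbb EY_t^2=q_p(t)$.*

*Proof.* Testing against integrals of $\tilde B$-adapted processes gives $\sigma^F_t=\mathbb E[\sigma_t|\tilde B_{[0,t]}]$. Jensen's and Bessel's inequalities then give (a).

Take a second copy $(\Xi',\tilde B')$, conditionally independent given $\mathcal G_t$. The increments of $\tilde B'$ after $t$ are independent of $(\Xi,\tilde B)$. So conditioning on $(\tilde B,\tilde B')$ gives
$$\mathbb E|F(\tilde B)-F(\tilde B')|\le\mathbb E|\Xi-\Xi'|=1-\mathbb E\Xi_t^2 .$$
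In (c), $Y-Y'$ has a constant sign given the two paths, so equality holds. ∎

We use one result from [HSS26, Definition 1.1, Theorems 1.2 and 1.16], and only for the converse in Theorem 4.

> **Achievability.** Suppose that adapted processes $\sigma\ge0$ and $w$ satisfy $|\int_0^1 w\,dB|=1$ and, for all $t$, $\mathbb Ew_t^2=1$ and $\alpha\mathbb E(\sigma_t-1)^2\le(\mathbb Ew_t)^2$. Then Lipschitz algorithms find points $x$ arbitrarily close to $\mathbb B^n$ for which the empirical law of $|Gx|$ is arbitrarily $\mathbb W_2$-close to the law of $|\int_0^1\sigma\,dB|$.

In particular, if $|\int\sigma\,dB|\le\kappa$, then $\epsilon$-solvers with $k=1$ exist for every $\epsilon$. It is also shown in [HSS26] that, allowing an initial randomization of the controls, only limits of such laws are attainable. By Lemma 1 and Theorem 1(a) below, $\alpha_*$ is therefore their Lipschitz threshold whenever $\alpha_*>1$.

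### 2.3 The canonical margin

The following column control also appears in [ZS26]:
$$p^\circ=\operatorname{sign}\int_0^1\sqrt{\cos(\pi t/2)}\,dB_t .\tag{2}$$
The arcsine formula for Gaussian signs gives $q_{p^\circ}(t)=t$. Gaussian regression gives $r_{p^\circ}(t)^2=\cos(\pi t/2)$.

**Proposition 1.** *If $\kappa\ge1$, then $\alpha_*(\kappa)>1$.*

*Proof.* Let $\Theta$ be the latitude of a Brownian motion on the unit sphere in $\mathbb R^3$, started on the equator. Then $V_t=\frac2\pi\Theta_{\pi^2t/4}$ solves $dV=dB-\frac\pi4\tan(\pi V/2)\,dt$ and stays in $(-1,1)$. Take $F=V_1\in\mathcal X$.

Put $u=\pi^2(1-t)/4$. Differentiating the flow gives $\sigma^F_t=J_u(\pi V_t/2)$, where
$$J_u(\theta)=\partial_\theta\mathbb E_\theta\Theta_u=\mathbb E_\theta\exp\Big(-\tfrac12\int_0^u\sec^2\Theta\Big).$$
By monotone coupling, $1-J_u$ increases with $|\theta|$, and $|\Theta|$ is stochastically dominated by its stationary law. So $a_F(t)^2\le\int(1-J_u)^2\,\frac12\cos\theta\,d\theta$.

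Expand $\theta$ in the eigenfunctions $P_{2j+1}(\sin\theta)$, whose eigenvalues are $-\ell_j$ with $\ell_j=(2j+1)(j+1)$. Put $\beta_j=\binom{2j}j4^{-j}$. The classical integral $\int_{-1}^1P_{2j+1}\arcsin=\pi\beta_j^2/(2j+2)^2$ gives
$$a_F(t)^2\le\sum_{j\ge0}\gamma_j(1-e^{-\ell_ju})^2,\qquad\gamma_j=\frac{\pi^2(2j+1)(4j+3)\beta_j^4}{32(j+1)^3},\qquad\sum_j\gamma_j=1 .$$
Here $0.925<\gamma_0<0.926$. For $j\ge1$, Wallis' bound $\beta_j^2\le1/(\pi(j+\frac14))$ gives
$$\frac{\gamma_j\ell_j^2}{\ell_j-\ell_{j-1}}\le\frac12\Big(\frac{2j+1}{4j+1}\Big)^3\frac{4j+3}{j+1}\le0.38 .$$
The function $g(x)=(1-e^{-x})^2/x^2$ is decreasing and has integral $2\log2$ on $(0,\infty)$. So the terms with $j\geq1$ sum to at most $0.38u(2\log2-ug(u))$. They also sum to at most $0.075$.

On $[0,\pi^2/4]$ we have $(1-e^{-u})^2\le\min(u^2,0.41u,0.84)$ and $r_{p^\circ}^2=\sin(2u/\pi)$. This gives the following bounds.

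| Range of $u$ | Bound on $a_F^2$ | Endpoint values, at most | $\sin(2u/\pi)$ there, at least |
|---|---|---|---|
| $[0,0.18]$ | $0.527u+0.546u^2$ | $0,\ 0.1126$ | $0,\ 0.1143$ |
| $[0.18,0.41]$ | $0.075+0.926u^2$ | $0.106,\ 0.231$ | $0.1143,\ 0.258$ |
| $[0.41,2]$ | $0.075+0.38u$ | $0.231,\ 0.835$ | $0.258,\ 0.956$ |
| $[2,\pi^2/4]$ | $0.853$ | $0.853,\ 0.853$ | $0.956,\ 1$ |

Each bound is convex and the sine is concave. Hence $a_F^2\le0.99\,r_{p^\circ}^2$. ∎

From now on we assume $\alpha_*>1$.

## 3 The optimal control

In this section $\alpha=\alpha_*$. We fix an arbitrary optimal pair $(F,p)$ and put $b=\sqrt\alpha\,a_F\le r_p$.

Two ideas below appear in [ZS26] for the asymmetric model. One is to compare remaining variances. The other is to use quantile couplings, as in [Ba83], to show that a slack function is convex. We combine them with a multiplier in order to control *every* optimizer.

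### 3.1 Remaining variances

Every bounded $F'$ has $a_{F'}>0$ a.e. Indeed, suppose $\sigma^{F'}=1$ on a time set $T$ of positive measure. Then the conditional expectation of $F'$ given the increments on $T$ is a nondegenerate Gaussian, which is unbounded.

**Lemma 2.** *Let $(F',p')\in\mathcal X\times\mathcal Y$ and $\beta>0$ satisfy $\beta\int_t^1a_{F'}^2\le\int_t^1r_{p'}^2$ for all $t$. Then some $p''\in\mathcal Y$ has $r_{p''}=\sqrt\beta\,a_{F'}$. In particular $\beta\le\alpha_*$.*

*Proof.* Put $b'=\sqrt\beta a_{F'}$. Let $\phi(t)\geq t$ be the largest $u$ with $\int_u^1r_{p'}^2=\int_t^1b'^2$. Realize $p'$ by a sign $Y$ as in Lemma 1(c).

The process $\Gamma_t=\int_{\phi(0)}^{\phi(t)}r_{p'}\,dB$ is continuous and Gaussian, with $\mathbb E\Gamma_t^2=\mathbb E[Y\Gamma_t]=\int_0^tb'^2$. So $\tilde B=\int d\Gamma/b'$ is a Brownian motion of $(\mathcal G_{\phi(t)})$, and $\mathbb E[Y\tilde B_t]=\int_0^tb'$. By Lemma 1, the projection of $Y$ onto $\tilde B$ is the required $p''$. ∎

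We also need a row control that is very cheap near time $1$. Choose $j_0$ with $\sum_{j\ge j_0}2^{-j/4}\le\kappa$. For $j\ge j_0$, on $[1-2^{-j},1-2^{-j-1})$ let $\sigma=1$ until the increment of $B$ on that interval reaches $\pm2^{-j/4}$. Let $\sigma=0$ at all other times.

Then $F^\circ=\int\sigma\,dB\in\mathcal X$, and $a_{F^\circ}^2\le2\exp(-2^{j/2})$ on the $j$-th interval. By (2), there is $t_0<1$ with
$$\sqrt\alpha\,a_{F^\circ}\le r_{p^\circ}/4\quad\text{on }[t_0,1].\tag{3}$$

### 3.2 A monotone multiplier

**Lemma 3.** *For each $t_1\in(t_0,1)$ there is a nondecreasing $\lambda:[0,1]\to[0,1]$, with $\lambda(t_0)>0$, that has the following properties.*

*(i) $r_p=b$ a.e. on $\{\lambda>0\}$.*

*(ii) If $p'\in\mathcal Y$ and $r_{p'}=r_p$ on $[t_1,1]$, then $\int\lambda b\,r_{p'}\le\int\lambda b\,r_p$.*

*(iii) If $|F'|\le\kappa$, $\gamma\geq0$ and $a_{F'}^2\le(1+\gamma)a_F^2$ on $[t_1,1]$, then $\int\lambda(a_F^2-a_{F'}^2)\le C\gamma$.*

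*Proof.* Let $\mathcal C$ be the convex set of pairs $(F',p')\in\mathcal X\times\mathcal Y$ with $\sqrt\alpha a_{F'}\le r_{p'}$ a.e. on $[t_1,1]$. For such a pair put
$$g(t)=\int_t^1b\,(r_{p'}-\sqrt\alpha\,a_{F'}),\qquad t\in[0,t_1].$$
We claim that $g$ is not everywhere positive.

Suppose that it is. By Lemma 2 there is $p^b\in\mathcal Y$ with $r_{p^b}=b$. For small $\epsilon$, the pair $(\hat F,\hat p)=(1-\epsilon)(F,p^b)+\epsilon(F',p')$ lies in $\mathcal C$ and satisfies
$$\int_t^1(r_{\hat p}^2-\alpha a_{\hat F}^2)\ge2\epsilon(1-\epsilon)g(t)-C\epsilon^2>0\qquad(t\le t_1).$$
Now pass to the pair
$$\big((1-\eta)\hat F+\eta F^\circ,\ \ (1-\tfrac\eta2)\hat p+\tfrac\eta2p^\circ\big).\tag{4}$$
For small $\eta$, the strict inequality on $[0,t_1]$ persists. By (3), this pair has $\sqrt\alpha\,a\le\frac{1-\eta}{1-\eta/2}\,r$ on $[t_1,1]$. So it satisfies the hypothesis of Lemma 2 with some $\beta>\alpha_*$. This contradiction proves the claim.

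The function $g$ is concave in the pair. Hahn–Banach separation in $C[0,t_1]$ therefore gives a probability measure against which every $g$ has nonpositive integral. Let $\lambda$ be its distribution function. Then
$$\int_0^1\lambda b\,(r_{p'}-\sqrt\alpha\,a_{F'})\le0\qquad\text{for all }(F',p')\in\mathcal C.\tag{5}$$
The pair $(F^\circ,p^\circ)$ shows that $\lambda(t_0)>0$. The pair $(F,p)$ gives (i), and then $(F,p')$ gives (ii).

For (iii) we may assume $\gamma\le\frac12$. Replace $F'$ by $(F'(B)-F'(-B))/2$, which is centered and has no larger $a$. Apply (4) to $(F',p)$ with $\eta=2\gamma$. The result lies in $\mathcal C$, because $(1-2\gamma)(1+\gamma)\le1-\gamma$. So (5) and (i) give $\int\lambda a_F(a_F-a_{F'})\le C\gamma$. Finally, $a_F^2-a_{F'}^2\le2a_F(a_F-a_{F'})$. ∎

### 3.3 Perturbing the rows and the columns

The first perturbation shows that a row whose noise is large has been carried to the boundary.

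**Lemma 4.** *Let $\bar x=\operatorname{ess\,sup}F_{t_1}$. For each $\delta>0$ there is $\Lambda$ such that $F_{t_1}\ge\bar x-\delta$ a.s. on $\{\int_0^{t_1}\lambda\,dB\ge\Lambda\}$.*

*Proof.* Let $E=\{F_{t_1}>\bar x-\delta/2\}$. Define $H$ by averaging $F$ over the path on $[0,t_1]$ conditioned on $E$, with the later increments held fixed. Then $|H|\le\kappa$ and $\mathbb EH\ge\bar x-\delta/2$. By Jensen's inequality, $a_H^2\le a_F^2/\mathbb P(E)$ on $[t_1,1]$.

Let $E'=\{\int_0^{t_1}\lambda\,dB\ge\Lambda,\ F_{t_1}<\bar x-\delta\}$. Let $F'$ equal $H$ on $E'$ and $F$ elsewhere. On $[t_1,1]$ we have $a_{F'}^2\le(1+\gamma)a_F^2$, with $\gamma=\mathbb P(E')/\mathbb P(E)$.

The variable $D=F'_{t_1}-F_{t_1}$ vanishes off $E'$ and lies in $[\delta/2,2\kappa]$ on $E'$. Put $M=\int_0^{t_1}\lambda\,(dB-dF_t)$. Since $\lambda$ is monotone, integration by parts gives $|\int_0^{t_1}\lambda\,dF_t|\le2\kappa$. So $M\ge\Lambda-2\kappa$ on $E'$. For $\Lambda>2\kappa$, the Itô isometry gives
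$$\int_0^{t_1}\lambda(a_F^2-a_{F'}^2)\ge2\mathbb E[MD]-\mathbb ED^2\ge\big((\Lambda-2\kappa)\delta-4\kappa^2\big)\mathbb P(E').$$
The integral over $[t_1,1]$ is at least $-C\gamma$. For large $\Lambda$, Lemma 3(iii) forces $\mathbb P(E')=0$. ∎

The second perturbation applies where the constraint $q_p(t)\geq t$ is slack. Realize $p$ by $Y$ and $(\mathcal G_t)$ as in Lemma 1(c).

**Lemma 5.** *Let $0\le u<v\le t_1$. Suppose that $q_p(t)>t$ on $[u,v]$ and that $\lambda$ is not a.e. zero there. Then $\lambda$ is a positive constant on $(u,v)$, and $q_p$ is convex on $[u,v]$. Moreover $u\neq0$.*

*Proof.* Put $\rho=\lambda b$ and $\Gamma=\int_u^v\rho\,dB$. Let $\mathcal A=\mathcal G_u$ if $u>0$, and let $\mathcal A$ be trivial if $u=0$.

*Columns.* Using extra independent randomness, construct a copy $\tilde\Gamma$ of $\Gamma$ that is independent of $\mathcal A$ and comonotone with $Y_v$ given $\mathcal A$. Complete it to Brownian increments $\tilde B$ on $[u,v]$ with $\int_u^v\rho\,d\tilde B=\tilde\Gamma$. Outside $[u,v]$, give $\tilde B$ the increments of $B$.

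Then $\tilde B$ is a Brownian motion of the following filtration. Before $u$ it is $\mathcal G_t$. On $[u,v)$ it is generated by $\mathcal A$ and $\tilde B$. From $v$ on it is generated by $\mathcal G_t$ and the extra randomness.

Let $\tilde p$ be the projection of $Y$ onto $\tilde B$. By Lemma 1, $r_{\tilde p}=r_p$ and $q_{\tilde p}\ge q_p$ outside $[u,v]$. The slack on $[u,v]$ gives $(1-\epsilon)p+\epsilon\tilde p\in\mathcal Y$ for small $\epsilon$. So Lemma 3(ii) gives $\mathbb E[Y_v\tilde\Gamma]\le\mathbb E[Y_v\Gamma]$.

The comonotone coupling is the unique maximizer of covariance. Hence $Y_v=f(\Gamma)$ for an $\mathcal A$-measurable nondecreasing $f$. If $u=0$, then $Y_v$ is independent of $\upsilon$, so $q_p(0)=(\mathbb EY)^2=0$. This contradicts the hypothesis, so $u\ne0$.

For $u<t<v$, $Y_t$ is a Gaussian smoothing of $f$ evaluated at $\int_u^t\rho\,dB$. The derivative of this smoothing, evaluated at the same point, is a martingale $N_t$, and $dY=\rho N\,dB$. Thus
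$$r_p=c\rho,\qquad q_p'=\rho^2\,\mathbb EN_t^2\qquad\text{on }(u,v),\tag{6}$$
with $c$ constant. Since $r_p\ge b>0$, we have $\lambda>0$ on $(u,v)$. Lemma 3(i) then gives $\lambda=1/c$ there.

*Rows.* Repeat the construction with $F_v$, $\mathcal A=\mathcal F_u$ and $\Gamma=B_v-B_u$. The projection $\tilde F$ of $F$ has $a_{\tilde F}\le a_F$ outside $[u,v]$. Since $\lambda$ is a positive constant on $(u,v)$, Lemma 3(iii) with $\gamma=0$ and Lemma 1(a) give
$$\mathbb E(F_v-F_u-\Gamma)^2=\int_u^va_F^2\le\int_u^va_{\tilde F}^2\le\mathbb E(F_v-F_u-\tilde\Gamma)^2 .$$
So $F_v$ is also an $\mathcal A$-measurable function of $\Gamma$, and $\sigma^F$ is a martingale on $(u,v)$. Hence $a_F$, and with it $\rho$, is nondecreasing there. By (6), $q_p$ is convex. ∎

### 3.4 Uniqueness

**Theorem 1.** *Assume $\alpha_*>1$. There is exactly one optimal pair $(F_*,p_*)$. Write $\sigma_*$ and $w_*$ for its two integrands.*

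*(a) $|p_*|=1$, $F_*$ is odd, and $\sigma_*,w_*\ge0$. For a.e. $t$,*
$$\mathbb Ew_{*,t}^2=1,\qquad\sqrt{\alpha_*}\,\|1-\sigma_{*,t}\|_2=\mathbb Ew_{*,t},\qquad\|\sigma_{*,t}\|_2>0.$$

*(b) In any filtration, suppose that $|\int\sigma\,d\tilde B|\le\kappa$ and $\|1-\sigma_t\|_2\le a_{F_*}(t)$ a.e. Then $\int\sigma\,d\tilde B=F_*(\tilde B)$.*

*(c) Let $\bar\kappa=\operatorname{ess\,sup}F_*>0$. Let $h\in L^2[0,1]$ be nonnegative, nonzero, and zero near $1$. Then $F_*(B+\theta\int_0^\cdot h)\to\bar\kappa$ in $L^1$ as $\theta\to\infty$.*

*Proof.* **Step 1: $\lambda>0$ on $(0,1]$.** Suppose that $u_0=\inf\{t:\lambda(t)>0\}$ is positive. Let $F'$ be the conditional expectation of $F$ given the increments after $u_0$. Then $a_{F'}\le a_F$ after $u_0$. Lemma 3(iii) forces equality, so $\sigma^{F'}=\sigma^F$ there.

Thus $F_{t_1}=F_{u_0}+F'_{t_1}$, and $F_{u_0}$ is independent of $(F'_{t_1},\int_0^{t_1}\lambda\,dB)$. By Lemma 4, this sum lies in $[\bar x-\delta,\bar x]$ on $\{\int_0^{t_1}\lambda\,dB\ge\Lambda\}$, an event of positive probability. So the essential range of $F_{u_0}$ has diameter at most $\delta$, for every $\delta$. Hence $F_{u_0}=0$ and $a_F=1$ on $[0,u_0]$.

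For $0<t\le u_0$ we obtain
$$q_p(t)\ge\int_0^tr_p^2\ge\alpha_*t>t .$$
Lemma 5 now applies on $[u_0/2,v]$ for some $v>u_0$. This contradicts the definition of $u_0$.

**Step 2: all constraints are tight.** Lemma 3(i) gives $r_p=b$ a.e. The last assertion of Lemma 5 gives $q_p(0)=0$. So an independent copy $p'$ of $p$ satisfies $\mathbb E|p-p'|=1=\mathbb E(1-pp')$. Pointwise $|p-p'|\le1-pp'$, with strict inequality when both lie in $(-1,1)$. Hence $|p|=1$.

On a component of $\{t:q_p(t)>t\}$, the function $q_p(t)-t$ is convex by Lemma 5, since $t_1$ is arbitrary. It vanishes at both ends, which is impossible. Thus $\mathbb Ep_t^2=q_p(t)=t$ for all $t$.

**Step 3: uniqueness.** The midpoint of two optimal pairs is optimal. Its column control is $\pm1$-valued, so the two column controls coincide. By tightness, the two row controls and their midpoint have the same function $a$. Strict convexity of $L^2$ shows that the row controls coincide.

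**Step 4: (a) and (b).** In (b), the projection of $\int\sigma\,d\tilde B$ forms an optimal pair with $p_*$, so it equals $F_*$. Equality in Lemma 1(a) then gives the claim.

Now write $F_*=\int|\sigma_*|\,d\tilde B$ with $\tilde B=\int\operatorname{sign}(\sigma_*)\,dB$, where $\operatorname{sign}(0)=1$. The same argument gives $\|1-|\sigma_*|\|_2=\|1-\sigma_*\|_2$, so $\sigma_*\ge0$. Doing this for $p_*$ gives an optimal column control with $r=\mathbb E|w_*|$, so $w_*\ge0$.

Oddness follows from uniqueness. Finally $r_{p_*}\le1$, so $\|\sigma_{*,t}\|_2\ge1-\alpha_*^{-1/2}>0$. In particular $\bar\kappa>0$.

**Step 5: (c).** Choose $t_1$ beyond the support of $h$ and with $\bar x\ge\bar\kappa-\delta$. The shift adds $\theta\int\lambda h\to\infty$ to $\int_0^{t_1}\lambda\,dB$. It preserves null sets and the law of the increments after $t_1$. By Lemma 4, the shifted mean of $F_*$ is at least $\bar\kappa-2\delta-o(1)$. Since $F_*\le\bar\kappa$, this proves (c). ∎

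## 4 Ultrametric OGP – rigidity

### 4.1 Preliminaries

Call a symmetric $k\times k$ matrix $Q$ *ultrametric* if it has entries in $[0,1]$, unit diagonal, and $Q_{ij}\ge\min(Q_{il},Q_{lj})$ for all $i,j,l$. Let $\mathcal U_k$ be the compact set of matrices $DQD$, where $Q$ is ultrametric and $D$ is a diagonal matrix of signs.

To $Q\in\mathcal U_k$ we associate the branching Brownian motion $(B^1,\dots,B^k)$. This is the centered Gaussian process with
$$\mathbb E[B^i_uB^j_v]=\operatorname{sign}(Q_{ij})\min(u,v,|Q_{ij}|).\tag{7}$$
Let $\mu_Q$ be the law of $(F_*(B^1),\dots,F_*(B^k))$.

For $X\in\mathbb R^{n\times k}$, let $\mu_X$ be the law of a uniformly chosen row of $GX$ multiplied by an independent uniform sign. The **defect** of $X$ is
$$\operatorname{def}(X)=\inf_{Q\in\mathcal U_k}\Big(\|X^TX-Q\|_\infty+\mathbb W_2(\mu_X,\mu_Q)\Big).\tag{8}$$

Put $K=\lceil1/\epsilon\rceil$. For $v,v'\in[K]^s$, let $v\wedge v'$ be the length of their common prefix. An **$(s,\epsilon)$-tree** is a family of $\epsilon$-tuples $(X^v)_{v\in[K]^s}$ for which there are matrices $0=Q_0\preceq\dots\preceq Q_s$ with
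$$|\operatorname{tr}Q_j-kj/s|\le\epsilon,\qquad\|(X^v)^TX^{v'}-Q_{v\wedge v'}\|_\infty\le\epsilon .\tag{9}$$
For $k=1$ these are the $ult_s$ configurations of [St26b], with equally spaced overlaps and a tolerance. For $k>1$, the overlaps *within* a tuple are not assumed to have any structure.

### 4.2 One level

#### 4.2.1 One solution

Fix partitions of the rows and of the columns into at most $J$ classes. Write $\operatorname{emp}_I$ for the empirical law over a class $I$. Let $\operatorname{mc}(\nu)$ be the largest covariance between a variable of law $\nu$ and a standard normal. Put
$$\mathsf D_h(z)^2=\sum_{\text{row classes}}\frac{|I|}n\,\mathbb W_2^2\big(\operatorname{emp}_Iz,N(0,h)\big),\qquad\mathsf M(u)=\sum_{\text{column classes}}\frac{|I|}n\operatorname{mc}(\operatorname{emp}_I\sqrt nu).$$
The next lemma is a transport form of the budget constraint of [HSS26].

**Lemma 6.** *Fix $J,R,\tau>0$. For each pair of partitions, with probability $1-o(1)$, we have $\mathsf D_{\|u\|^2}(Gu)\le\mathsf M(u)+\tau$ for all $\|u\|\le R$. The $o(1)$ does not depend on the partitions.*

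*Proof.* Since $\mathsf D_h$ is $n^{-1/2}$-Lipschitz,
$$\mathsf M(u)-\mathsf D_{\|u\|^2}(Gu)=\min_z\max_{\|y\|\le1}\big[\mathsf M(u)-\mathsf D_{\|u\|^2}(z)+n^{-1/2}y^T(Gu-z)\big].$$
On $\{\|G\|_{op}\le C\sqrt n\}$ we may restrict $z$ to a fixed ball.

Minimize also over $u$. Gordon's min–max theorem [Go85, TOH15] bounds the lower tail of the result by twice the lower tail obtained on replacing $y^TGu$ with $\|u\|g^Ty+\|y\|g'^Tu$. Here $g,g'$ are independent standard Gaussian vectors. Choosing a unit vector $y$ along $\|u\|g-z$, the new min–max is at least
$$\min_u\big[\mathsf M(u)+n^{-1/2}g'^Tu-\|u\|\,\mathsf D_1(g)\big].$$
The squared $\mathbb W_2$ distances from $N(0,1)$ of the class empirical laws of $g$ and $g'$, weighted by class size, have total mean $o(n)$. So w.h.p. $\mathsf D_1(g)=o(1)$ and $-n^{-1/2}g'^Tu\le\mathsf M(u)+o(1)$ for all $\|u\|\le R$. ∎

#### 4.2.2 Several solutions

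To compare different solutions we use a Hilbert space model. A **configuration** consists of the following data:

- isometries $e_{ai},f_{ai}$ ($a\le M$, $i\le N$) of a Hilbert space, with mutually orthogonal ranges;
- vectors $u_i^\ell$ ($i\le N$, $\ell\le k$) in that space.

Inner products are taken to be real parts. Put
$$z_a^\ell=N^{-1/2}\sum_i(e_{ai}+f_{ai}^*)u_i^\ell,\qquad\Sigma_a=\big(\langle z_a^\ell,z_a^{\ell'}\rangle\big)_{\ell\ell'},\qquad\Omega_i=\big(\langle u_i^\ell,u_i^{\ell'}\rangle\big)_{\ell\ell'}.$$
Let $\mathcal K_{M,N}$ be the set of all resulting lists $((\Sigma_a),(\Omega_i))$. It is a convex cone, by taking direct sums. It is invariant under permutations of the indices $a$ and of the indices $i$.

Let $\mathfrak A$ be the closure of the set of all triples $(M/N,\operatorname{emp}(\Sigma_a),\operatorname{emp}(\Omega_i))$, with $\mathbb W_1$ as the distance between laws. We identify random matrices with their laws.

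**Lemma 7.** *Fix $M,N,R$, and let $G$ have size $Md\times Nd$. Split its rows and columns into blocks of size $d$. For $U\in\mathbb R^{Nd\times k}$, let $\Sigma_a$ and $\Omega_i$ be the second moment matrices of the rows of $GU$ and of $\sqrt{Nd}\,U$ over the blocks. As $d\to\infty$, w.h.p. this list is within $o(1)$ of $\mathcal K_{M,N}$ for all $\|U\|\le R$.*

*Proof.* We use strong convergence for real Gaussian matrices ([Sc05], following [HT05]). It says that the norm of any $*$-polynomial, with matrix coefficients, in the blocks $G_{ai}/\sqrt d$ converges to its norm in a free circular family. Such a family is $e_{ai}+f_{ai}^*$, with creation operators on the full Fock space.

Any linear functional of the list is the quadratic form, in $U$, of a self-adjoint polynomial of this kind. So its maximum over $\|U\|\le R$ converges to its supremum over $\mathcal K_{M,N}\cap\{\frac1N\sum\operatorname{tr}\Omega_i\le R^2\}$. A finite net of functionals and convex separation finish the proof. ∎

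The equality case in this model is the local source of ultrametricity.

**Lemma 8.** *Let $k=2$, $\alpha>0$ and $(\alpha,\Sigma,\Omega)\in\mathfrak A$. Put $\sigma^\ell=\sqrt{\Sigma^{\ell\ell}}$, $w^\ell=\sqrt{\Omega^{\ell\ell}}$ and $\varrho=\mathbb E\Omega^{12}$. Suppose that $\|w^\ell\|_2=1$ and $\sqrt\alpha\|\sigma^\ell-1\|_2=\mathbb Ew^\ell$ for $\ell=1,2$. Then, almost surely,*
$$\Sigma^{12}=\varrho\,\sigma^1\sigma^2,\qquad\varrho\,(\sigma^1-\sigma^2)=0 .$$

*Proof.* Take configurations converging to the triple. Rescale them so that $\operatorname{avg}_i\|u_i^\ell\|^2=1$. Dropping the index $\ell$, put $\sigma_a=\|z_a\|$, $w_i=\|u_i\|$ and
$$\xi_a=N^{-1/2}\sum_ie_{ai}u_i,\qquad\eta_a=z_a-\xi_a,\qquad y_i=N^{-1/2}\sum_af_{ai}\eta_a .$$
Then $\|\xi_a\|=1$, and $\langle\xi_a^1,\xi_a^2\rangle=\varrho+o(1)$ does not depend on $a$. With $\chi^2=\frac1N\sum_a\|\eta_a\|^2$, we have $\|y_i\|=\chi$ and $\operatorname{avg}\langle u_i,y_i\rangle=\chi^2$. Hence
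$$\chi^2-\tfrac MN\operatorname{avg}(\sigma_a-1)^2=\tfrac{2M}N\operatorname{avg}\big(\sigma_a-\langle z_a,\xi_a\rangle\big),\qquad\operatorname{avg}w_i-\chi=\operatorname{avg}\big(w_i-\langle u_i,y_i/\chi\rangle\big).$$
Every term on the right sides is nonnegative. The hypothesis therefore forces $\chi\to\mathbb Ew>0$, and both right sides tend to zero.

Now $\|z_a-\sigma_a\xi_a\|^2=2\sigma_a(\sigma_a-\langle z_a,\xi_a\rangle)\le4\sigma_a^2$. Convergence in $\mathbb W_1$ makes $\sigma_a^2$ uniformly integrable. So $z_a-\sigma_a\xi_a\to0$ in mean square. In the same way $u_i-w_iy_i/\chi\to0$ in mean square. The first assertion follows.

We also have $\eta_a-(\sigma_a-1)\xi_a\to0$ and $\langle y_i^1,y_i^2\rangle=\frac1N\sum_a\langle\eta_a^1,\eta_a^2\rangle$. Therefore
$$\varrho=\lim\operatorname{avg}\langle u_i^1,u_i^2\rangle=\varrho\cdot\mathbb E[w^1w^2]\cdot\frac{\mathbb E[(\sigma^1-1)(\sigma^2-1)]}{\|\sigma^1-1\|_2\|\sigma^2-1\|_2}.$$
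If $\varrho\ne0$, the last two factors both equal $1$. The first of them gives $w^1=w^2$, and hence $\|\sigma^1-1\|_2=\|\sigma^2-1\|_2$. The second then gives $\sigma^1=\sigma^2$. ∎

#### 4.2.3 Partitions that depend on the instance

Inside a tree, the partitions depend on $G$. We handle this with the uniform concentration idea of [Su24, HS23].

**Lemma 9.** *Fix $C_0,R,\tau>0$. Consider at most $e^{C_0n}$ deterministic sets $\mathcal S$, each of which contains $\{(U,GU/\sqrt n):\|U\|\le R\}$ with probability at least $1/2$. There is $\epsilon_0=\epsilon_0(C_0,\tau)>0$ such that w.h.p.*
$$\frac1K\sum_{c=1}^K\operatorname{dist}\big((U^c,GU^c/\sqrt n),\mathcal S\big)\le\tau$$
*for all these $\mathcal S$ and all families with $\|U^c\|\le R$ and $\|\frac1K\sum_cU^c(U^c)^T\|_{op}\le\epsilon_0$.*

*Proof.* For a fixed $\mathcal S$, the supremum of the left side over all such families is a $\sqrt{\epsilon_0/n}$-Lipschitz function of $G$ with median zero. So it exceeds $\tau$ with probability at most $e^{-n\tau^2/(2\epsilon_0)}$. Take a union bound. ∎

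### 4.3 $s$ levels

An **$s$-profile** consists of two martingales started at zero: a row martingale $(Z_j)_{j\le s}$ in $[-\kappa,\kappa]^k$, and a column martingale $(Y_j)_{j\le s}$ with $Y_s\in\{\pm1\}^k$. Put $Q_j=\mathbb EY_jY_j^T$ and $h_j^\ell=\Delta Q_j^{\ell\ell}$. Let $\Sigma_j,\Omega_j$ be the conditional covariance matrices of $\Delta Z_j,\Delta Y_j$ given the past. We require
$$\operatorname{tr}Q_j=kj/s,\qquad\sqrt{\alpha_*}\,\big\|\Delta Z_j^\ell-\sqrt{h_j^\ell}\,\xi_j^\ell\big\|_2\le\mathbb E[\Delta Y_j^\ell\zeta_j^\ell],\qquad(\alpha_*,\Sigma_j,\Omega_j)\in\mathfrak A .\tag{10}$$
Here $\xi_j^\ell,\zeta_j^\ell$ are standard normals independent of the past. Given the past, they are comonotone with $\Delta Z_j^\ell$ and $\Delta Y_j^\ell$, respectively.

The defect of a profile is defined by (8), using $Q_s$ and the symmetrized law of $Z_s$. Call a tree **$\delta$-bad** if more than a fraction $\delta$ of its leaves have defect above $\delta$.

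**Proposition 2.** *Fix $k,s,\delta$. Suppose that for every $\epsilon>0$ there is $\alpha$ with $|\alpha-\alpha_*|\le\epsilon$ at which the probability of a $\delta$-bad $(s,\epsilon)$-tree does not tend to zero. Then some $s$-profile has defect at least $\delta$.*

*Proof.* **Increments.** Label each internal node $v$ by the average $X^v$ of the leaves below it. By (9), $(X^v)^TX^{v'}=Q_{v\wedge v'}+O(\epsilon)$ for all nodes. In particular the root has squared norm $O(\epsilon)$.

At a node of depth $j-1$, the increments $U^c=X^{vc}-X^v$ satisfy $(U^c)^TU^{c'}=\mathbf 1_{c=c'}\Delta Q_j+O(\epsilon)$. Therefore
$$\Big\|\frac1K\sum_cU^c(U^c)^T\Big\|_{op}=O(\epsilon).\tag{11}$$
By convexity, the entries of $GX^v$ and $\sqrt nX^v$ are within $O(\epsilon)$, in root mean square, of $[-\kappa,\kappa]$ and $[-1,1]$.

**Tests.** Fix a resolution $2^{-\nu}$. At a node $v$, classify the rows and columns by their clipped values at $v$ and at its ancestors, rounded down to this resolution. There are at most $J=J(\nu)$ classes. We apply three tests to a uniformly chosen child increment $U$.

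1. *Centering.* For each row class $I$, the vector $\frac1m\mathbf 1_I^TGU$ has mean square $O(\epsilon)$, by (11) and $\|G\|_{op}\le C\sqrt n$. The same holds for $\frac1{\sqrt n}\mathbf 1_I^TU$ and column classes.
2. *Budget.* Each column of $U$ should satisfy the inequality of Lemma 6.
3. *Blocks.* Fix a large $N$, and put $d=\lceil n/N\rceil$ and $M=\lfloor\alpha_*N\rfloor-1$. Sort the rows and the columns by class and cut them into $M$ and $N$ blocks of size $d$. Ignore the remaining rows, and pad with columns on which $U$ vanishes. The resulting list should be close to $\mathcal K_{M,N}$, as in Lemma 7.

For fixed $\nu$ and $N$, there are only $e^{O(n)}$ partitions and block assignments. The tested quantities are Lipschitz in $(U,GU/\sqrt n)$ on bounded sets, uniformly in $n$. So Lemma 9 and (11) apply to tests 2 and 3, simultaneously at all nodes of all trees.

We can thus choose a sequence of deterministic instances and $\delta$-bad trees, with $\epsilon\to0$, along which every test error tends to zero in probability on the path to a uniform leaf. By a diagonal argument, we can choose leaves of defect above $\delta$ for which all these errors tend to zero.

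**Limit.** Along the chosen path, record the values and the class labels, at all resolutions, of a uniform row and of a uniform column. Take a subsequential limit in law. Second moments converge, because the values are asymptotically bounded in mean square. Call the limits $Z_j$ and $Y_j$, with the filtrations generated by the labels.

Test 1 shows that these are martingales. Test 2 gives the inequality in (10) with the past replaced by its class at resolution $2^{-\nu}$.

In test 3, at most $J$ blocks on each side meet more than one class. Average the list over permutations of the other blocks within each class. This operation preserves $\mathcal K_{M,N}$. The resulting empirical laws are within $O(J/N)+o(1)$, in $\mathbb W_1$, of the laws of the class averages. Letting $N\to\infty$ gives the last condition in (10) at resolution $2^{-\nu}$.

Finally let $\nu\to\infty$. The conditional laws converge almost surely by martingale convergence, and they have bounded support. So (10) holds. The bound on the defect passes to the limit. ∎

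### 4.4 Infinitely many levels

**Proposition 3.** *The defect of an $s$-profile tends to zero as $s\to\infty$, uniformly over profiles.*

*Proof.* Take any sequence of profiles with $s\to\infty$. It suffices to find a subsequence along which the defect tends to zero.

Put $t_j^\ell=Q_j^{\ell\ell}$ and $I_j^\ell=[t_{j-1}^\ell,t_j^\ell]$. Interpolate the increments $\sqrt{h_j^\ell}\xi_j^\ell$ and $\sqrt{h_j^\ell}\zeta_j^\ell$ on $I_j^\ell$ by independent Brownian bridges. This gives Brownian motions $B^\ell$ and $B'^\ell$ on $[0,1]$. Add these objects to the filtrations at step $j$; this does not change the conditional laws of the increments. If $h_j^\ell=0$, then (10) gives $\Delta Z_j^\ell=\Delta Y_j^\ell=0$.

**Step 1: each solution follows the optimal control.** Drop the index $\ell$. Let $F^s$ and $p^s$ be the projections of $Z_s$ onto $B$ and of $Y_s$ onto $B'$. Apply Lemma 1 in the filtration that knows the completed steps and the current Brownian path. With (10) and the Cauchy–Schwarz inequality, it gives
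$$\sqrt{\alpha_*}\int_{I_j}a_{F^s}\le\int_{I_j}r_{p^s},\qquad q_{p^s}(t)\ge t-k/s .$$
So every weak limit of $(F^s,p^s)$ is optimal. By Theorem 1, $(F^s,p^s)$ converges weakly to $(F_*,p_*)$.

Since $|p_*|=1$, we have $\mathbb E(Y_s-p_*(B'))^2=2-2\mathbb E[p^sp_*]\to0$. Hence $r_{p^s}\to r_{p_*}$ in $L^2$. Summing the squares of the inequalities in (10) gives
$$\mathbb E(Z_s-B_1)^2\le\frac1{\alpha_*}\int r_{p^s}^2\longrightarrow\frac1{\alpha_*}\int r_{p_*}^2=\mathbb E(F_*-B_1)^2 .$$
Together with weak convergence of $F^s$, this yields $\mathbb E(Z_s-F_*(B))^2\to0$. Equivalently, $\sum_j\mathbb E(\Delta Z_j-\int_{I_j}\sigma_*\,dB)^2\to0$.

Put $\sigma_j=(\Sigma_j^{\ell\ell}/h_j)^{1/2}$ and $w_j=(\Omega_j^{\ell\ell}/h_j)^{1/2}$, with value $0$ if $h_j=0$. Consider the map that replaces a process on each $I_j$ by its conditional root mean square given the past. It is a contraction in $L^2(dt\times\mathbb P)$. As the mesh vanishes, it converges to the absolute value on bounded continuous adapted processes, and hence on all square integrable adapted processes. Since $\sigma_*,w_*\geq0$, the conditional triangle inequality gives
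$$\sum_j\int_{I_j}\mathbb E\big[(\sigma_j-\sigma_{*,t}(B))^2+(w_j-w_{*,t}(B'))^2\big]dt\to0 .\tag{12}$$

**Step 2: pairs.** Consider two indices, say $1$ and $2$. We claim that
$$\sum_j\mathbb E\big|\Sigma_j^{12}-\sigma_j^1\sigma_j^2\Delta Q_j^{12}\big|+\sum_j|\Delta Q_j^{12}|\,\mathbb E|\sigma_j^1-\sigma_j^2|\to0 .\tag{13}$$
Write the contribution of $j$ as $\sqrt{h_j^1h_j^2}\,e_j$. The $e_j$ are bounded, because (10) gives $\|\sigma_j^\ell\|_2\le2$.

Fix $\eta>0$. By Lusin's theorem, there is a compact time set $T$ of measure above $1-\eta$ on which $t\mapsto(\sigma_{*,t},w_{*,t})$ is continuous into $L^2$ and the identities of Theorem 1(a) hold.

Call $j$ *good for $\ell$* if $h_j^\ell>0$ and the integrand in (12) is at most $\epsilon_s$ at some $t\in T\cap I_j^\ell$. If $\epsilon_s\to0$ slowly enough, the other indices have $\sum h_j^\ell\le\eta+o(1)$. By Cauchy–Schwarz, the indices that are not good for both $1$ and $2$ contribute $O(\sqrt\eta)+o(1)$ to (13).

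Now take any sequence of indices that are good for both. Rescale coordinate $\ell$ by $(h_j^\ell)^{-1/2}$, which preserves $\mathfrak A$. The diagonal entries of the rescaled $2\times2$ matrices $\Sigma_j,\Omega_j$ are uniformly integrable, so their laws are precompact in $\mathbb W_1$. Every limit satisfies the hypotheses of Lemma 8. Hence $e_j\to0$ uniformly over good indices. Letting $\eta\to0$ proves (13).

**Step 3: the joint limit.** Interpolate $Q_j$ linearly, placing it at time $j/s$. Along a subsequence, these paths converge uniformly to a Lipschitz path $Q(t)$ with $\dot Q\succeq0$, and $(B^1,\dots,B^k)$ converges in law. By Skorokhod's theorem we may assume almost sure convergence. Each $B^\ell$ always has the Wiener law, so every fixed square integrable functional of it converges in $L^2$.

In the limit, put
$$q_\ell=Q^{\ell\ell},\qquad Z^\ell(t)=F_{*,q_\ell(t)}(B^\ell),\qquad\sigma^\ell(t)=\sigma_{*,q_\ell(t)}(B^\ell).$$
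Let $\mathcal H_t$ be generated by the paths $B^\ell$ on $[0,q_\ell(t)]$. We claim that $Z$ is a continuous $\mathcal H_t$-martingale and that
$$d\langle Z^\ell,Z^{\ell'}\rangle=\sigma^\ell\sigma^{\ell'}dQ^{\ell\ell'},\qquad\int\mathbb E|\sigma^\ell-\sigma^{\ell'}|\,|dQ^{\ell\ell'}|=0 .\tag{14}$$

To see this, approximate $\sigma_*$ in $L^2(dt\times\mathbb P)$ by bounded adapted functions that are continuous in $(t,B)$. By (12) and $|\dot Q^{\ell\ell'}|\le\sqrt{\dot q_\ell\dot q_{\ell'}}$, the resulting errors are small both before and after the limit.

For continuous integrands, sums against $\Delta Q_j^{\ell\ell'}$ converge to integrals. Sums of nonnegative terms against $|\Delta Q_j^{\ell\ell'}|$ are lower semicontinuous. The second part of (13) therefore gives the second part of (14). For the rest, test the martingales $Z_j^\ell$ and $Z_j^\ell Z_j^{\ell'}-\sum_{i\le j}\Sigma_i^{\ell\ell'}$ against bounded continuous functions of the past. Then use Step 1 and the first part of (13).

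Apply the representation theorem for continuous martingales [IW89, Theorem II.7.1′] with the matrix $\operatorname{diag}(\sigma)\dot Q^{1/2}$. On an extension of the space, it gives a Brownian motion $\beta$ such that
$$dZ^\ell=\sigma^\ell\,d\Gamma^\ell,\qquad\Gamma=\int\dot Q^{1/2}d\beta .$$
The process $\Gamma$ is Gaussian with covariance $Q(t)$. Write $\Gamma^\ell(t)=\tilde B^\ell(q_\ell(t))$. Theorem 1(b) gives $Z^\ell(1)=F_*(\tilde B^\ell)$.

**Step 4: solutions that have separated never correlate again.** Consider the indices $1,2$ and put $c=\dot Q^{12}$. By (14), $\sigma^1=\sigma^2$ a.e. on $\{c\ne0\}$.

Fix a sign $\varepsilon$, a time $u$, and a set $T\subset[u,1]\cap\{\varepsilon c>0\}$ of positive measure. Both $q_1$ and $q_2$ have positive derivative on $T$. So after shrinking $T$ we may assume $q_1(\sup T),q_2(\sup T)<1$.

Tilt the measure by a density proportional to $\exp(\theta\int_Td\Gamma^1)$, and write $\mathbb E^\theta$ for the new expectation. The law on $\mathcal H_u$ is unchanged. The processes $\Gamma^1$ and $\varepsilon\Gamma^2$ acquire the drifts $\theta\mathbf 1_T\dot q_1$ and $\theta\mathbf 1_T|c|$.

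In their own clocks, these are shifts of the kind in Theorem 1(c); square integrability follows from $c^2\le\dot q_1\dot q_2$. Since $F_*$ is odd, the tilted $L^1$ distances from both $Z^1(1)$ and $\varepsilon Z^2(1)$ to $\bar\kappa$ tend to zero.

Under the tilt, $Z^1$ and $\varepsilon Z^2$ are bounded and have nonnegative drifts. Girsanov's theorem, localization and $\sigma^1=\sigma^2$ on $T$ now give, in $L^1$ as $\theta\to\infty$,
$$\theta\,\mathbb E^\theta\Big[\int_T\sigma^1\dot q_1\,\Big|\,\mathcal H_u\Big]\to\bar\kappa-Z^1(u),\qquad\theta\,\mathbb E^\theta\Big[\int_T\sigma^1|c|\,\Big|\,\mathcal H_u\Big]\to\bar\kappa-\varepsilon Z^2(u).\tag{15}$$

First take $u=0$. Both limits equal $\bar\kappa>0$, and $\sigma^1\ge0$. So $|c|/\dot q_1$ cannot stay above $1+\eta$, or below $1-\eta$, on any such $T$. By symmetry,
$$|c|=\dot q_1=\dot q_2\quad\text{a.e. on }\{c\ne0\}.$$
The two left sides in (15) are therefore equal for every $u$. Hence $Z^1(u)=\varepsilon Z^2(u)$ whenever $[u,1]\cap\{\varepsilon c>0\}$ has positive measure.

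If $c$ is not a.e. zero, let $u_*$ be the essential supremum of $\{c\ne0\}$. Choose $\varepsilon$ so that $\{\varepsilon c>0\}$ has the same essential supremum. Then $Z^1=\varepsilon Z^2$ on $[0,u_*]$. On this interval, the quadratic variation of the difference gives
$$(\sigma^1)^2\dot q_1+(\sigma^2)^2\dot q_2=2\varepsilon c\,\sigma^1\sigma^2 .$$
Since $\|\sigma_{*,t}\|_2>0$, this forces $\dot q_1=\dot q_2=0$ a.e. where $\varepsilon c\le0$. So $\dot q_1=\dot q_2=\varepsilon c$ on $[0,u_*]$, and $c=0$ afterwards.

**Step 5: conclusion.** Step 4 says that $(\tilde B^1,\dots,\tilde B^k)$ has the covariance (7) with $Q=Q(1)$. Thus $[0,|Q_{ij}|]$ is the largest initial interval on which $\tilde B^i$ and $\tilde B^j$ agree up to a constant sign, and that sign is the sign of $Q_{ij}$.

Agreement is transitive. So $|Q_{ij}|\ge\min(|Q_{il}|,|Q_{lj}|)$, and the signs multiply consistently whenever this minimum is positive. Hence $Q\in\mathcal U_k$. The law of $Z_s$ converges to that of $(F_*(\tilde B^\ell))_\ell$, which is the symmetric law $\mu_Q$. So the defect tends to zero. ∎

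The following theorem summarizes this section.

**Theorem 2.** *Assume $\alpha_*(\kappa)>1$. For all $k$ and $\delta>0$ there are $s$ and $\epsilon>0$ with the following property. If $|\alpha-\alpha_*|\le\epsilon$, then w.h.p., in every $(s,\epsilon)$-tree, at most a fraction $\delta$ of the leaves have defect above $\delta$.*

*Proof.* By Proposition 3, choose $s$ so that every $s$-profile has defect below $\delta$. Then apply Proposition 2. ∎

## 5 $ult$-OGP – algorithms connection

### 5.1 Growing a tree inside one instance

The usual construction of trees runs an algorithm on correlated instances [HS21]. Theorem 2 concerns a single instance, so we use the sign symmetries of the SBP instead.

Let $A$ be a Lipschitz $\epsilon$-solver. Clip its entries to $[-1/\sqrt n,1/\sqrt n]$. W.h.p. this changes its errors and its defect by $O(\epsilon)$. Expand the $i$-th row of $A$ in orthonormal Hermite polynomials of $(G,\omega)$, with coefficients $\hat A_{i,S}\in\mathbb R^k$. Then
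$$\sum\|\hat A_{i,S}\|^2\le k,\qquad\sum|S|\,\|\hat A_{i,S}\|^2=\mathbb E\|\nabla A\|^2\le kL^2 .$$

Let $d$ assign a sign to every row and column, and let $D_r,D_c$ be the corresponding diagonal matrices. Then
$$A^d(G,\omega)=D_c\,A(D_rGD_c,\omega)$$
is an equally good solver, and its defect has the same law.

View the $G$-part of $S$ as a bipartite multigraph. Let $T(i,S)$ be the symmetric difference of $\{i\}$ and the set of its odd-degree vertices. The coefficients of $A^d$ are $\hat A_{i,S}\prod_{z\in T(i,S)}d_z$. The set $T(i,S)$ has odd size, so it is nonempty, and its size is at most $2|S|+1$.

Put $\iota_z=\sum_{T(i,S)\ni z}\|\hat A_{i,S}\|^2$ and $I=\{z:\iota_z>n^{-1/2}\}$. Since $\sum\iota_z\le k(2L^2+1)$, we have $|I|=o(n)$. Let $\tilde G$ be $G$ with all entries in the rows and columns of $I$ replaced by fresh Gaussians.

A **seed** $\varsigma$ consists of these fresh entries, of $\omega$, and of uniform signs $d$ off $I$. We set $d=1$ on $I$ and put $X(\varsigma)=A^d(\tilde G,\omega)$. Two seeds are **$\rho$-correlated** if their coordinates form independent pairs with correlation $\rho$, the Gaussian pairs being jointly Gaussian.

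**Lemma 10.** *(a) W.h.p. $X(\varsigma)$ is an $O(\epsilon)$-tuple for $G$. Its defects with respect to $G$ and to $\tilde G$ differ by $O(\epsilon)$.*

*(b) For $\rho$-correlated seeds, $X(\varsigma)^TX(\varsigma')-\Phi(\rho)\to0$ in probability, uniformly in $\rho\in[0,1]$. Here*
$$\Phi(\rho)=\sum_{i,S}\rho^{\,e(i,S)}\hat A_{i,S}\hat A_{i,S}^T,\qquad e(i,S)\in\{0,\dots,3|S|+1\},\qquad\Phi(0)=o(1).$$

*Proof.* (a) The replaced entries of $G$ are independent of $X$. So they contribute $O(|I|)=o(n)$ to the mean square norm of $GX$.

In rows outside $I$, the fresh entries act on a part of $X$ of squared norm at most $k|I|/n$. In rows of $I$, the product $\tilde GX$ has norm $O(\epsilon\sqrt n)$ w.h.p., because $X$ is an $O(\epsilon)$-tuple for $\tilde G$. So $\|(G-\tilde G)X\|=O(\epsilon\sqrt n)$ w.h.p., which proves (a).

(b) Let $|S|'$ be the degree of $S$ in the Gaussian seed variables. Given the signs, the overlap is an $O(L/\sqrt n)$-Lipschitz function of independent Gaussians. So it concentrates around
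$$\sum_{i,S}\rho^{|S|'}\prod_{z\in T(i,S)\setminus I}d_zd'_z\ \hat A_{i,S}\hat A_{i,S}^T .$$
Changing one product $d_zd_z'$ changes each entry by at most $2\iota_z$. By the Efron–Stein inequality, the variance is $O(\sum_{z\notin I}\iota_z^2)=o(1)$. The mean is $\Phi(\rho)$ with $e=|S|'+|T(i,S)\setminus I|$.

If $e=0$, then $S$ avoids $I$ and $\emptyset\ne T(i,S)\subset I$. This forces $i\in I$. So $\operatorname{tr}\Phi(0)\le k|I|/n$. ∎

Given $0=\rho_0\le\dots\le\rho_s=1$, there are seeds on the leaves of any tree of depth $s$ such that $\varsigma^v$ and $\varsigma^{v'}$ are $\rho_{v\wedge v'}$-correlated. For a Gaussian coordinate, sum independent increments of variances $\rho_j-\rho_{j-1}$ along the path. For a sign coordinate, choose a depth $j$ with probability $\rho_j-\rho_{j-1}$, and give independent signs to the subtrees rooted at that depth.

The function $\Phi$ is continuous and nondecreasing in the positive semidefinite order. Also $\Phi(1)=\mathbb EA^TA$ has trace $k+O(\epsilon)$. Choose the $\rho_j$ so that the traces of $\Phi(\rho_j)$ are equally spaced. Lemma 10 then gives the following fact.

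> **(★)** For all $s$ and $\epsilon'>0$, if $\epsilon$ is small enough, then w.h.p. the tuples $X(\varsigma^v)$ form an $(s,\epsilon')$-tree with $Q_s=\mathbb EA^TA$. The required $\epsilon$ does not depend on $L$.

### 5.2 Ultrametricity and universality

**Theorem 3.** *Let $\kappa\ge1$, or more generally let $\alpha_*(\kappa)>1$. For all $k$ and $\delta>0$ there is $\epsilon>0$ with the following property. Let $|\alpha-\alpha_*|\le\epsilon$, and let $X\in\mathbb R^{n\times k}$ be the output of any Lipschitz $\epsilon$-solver. Then w.h.p. there is $Q\in\mathcal U_k$ with*
$$\|X^TX-Q\|_\infty\le\delta,\qquad\mathbb W_2(\mu_X,\mu_Q)\le\delta .$$

*Proof.* Assume $\delta<1$. Take $(s,\epsilon')$ from Theorem 2 applied with $\delta/4$, and let $\epsilon$ be small. By (★), w.h.p. at most a fraction $\delta/4$ of the leaves have defect above $\delta/4$.

All leaves have the same law. So Lemma 10(a) shows that the clipped output has defect above $\delta/2$ with probability at most $\delta/4+o(1)$. On $\{\|G\|_{op}\le C\sqrt n\}$, this defect is an $O((1+L)/\sqrt n)$-Lipschitz function of $(G,\omega)$. By Gaussian concentration it is w.h.p. below $3\delta/4$. Undoing the clipping costs $O(\epsilon)$. ∎

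### 5.3 The patterns that reach the threshold

**Theorem 4.** *Assume $\alpha_*(\kappa)>1$. For a $k\times k$ matrix $Q$, the following are equivalent.*

1. *$Q\in\mathcal U_k$.*
2. *For all $\alpha<\alpha_*$ and $\epsilon>0$, some Lipschitz $\epsilon$-solver has $\|X^TX-Q\|_\infty\le\epsilon$ w.h.p.*
3. *For all $\alpha<\alpha_*$, all $s$ and all $\epsilon>0$, w.h.p. there is an $(s,\epsilon)$-tree with $\|Q_s-Q\|_\infty\le\epsilon$.*

*Proof.* Fact (★) shows that 2 implies 3. Since $\mathcal U_k$ is closed, Theorem 2 shows that 3 implies 1.

Assume 1. By Theorem 1(a) and the achievability result in Section 2.2, there is a Lipschitz $\epsilon'$-solver with one output, for any $\epsilon'>0$. Let $\Phi$ be its function from Lemma 10.

For $i\ne j$, let $\rho_{ij}$ be the least $\rho$ with $\Phi(\rho)\ge\min(|Q_{ij}|,\Phi(1))$. This is a nondecreasing function of $|Q_{ij}|$. So $(\rho_{ij})$, with unit diagonal, is ultrametric and is realized by seeds on a tree.

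The $k$ outputs have overlaps $|Q_{ij}|+O(\epsilon')$ w.h.p. Fix the signs in the seeds at values for which the failure probability still tends to zero. What remains is a Lipschitz function of $G$ and of Gaussian variables. Multiplying its columns by suitable signs gives 2. ∎

In particular, for each $Q\notin\mathcal U_k$ there is $\epsilon>0$ such that no Lipschitz $\epsilon$-solver realizes $Q$ within $\epsilon$ at density $\alpha_*-\epsilon$. The same then holds at all larger densities, since an algorithm can generate additional rows itself.

### 5.4 Disorder chaos

It is observed in [HSS26, Remark 1.7] that the optimal algorithms used there in the symmetric case have nearly orthogonal outputs on correlated instances. Ultrametricity shows that this is unavoidable.

**Corollary 1.** *Assume $\alpha_*(\kappa)>1$. For all $\rho\in(0,1)$ and $\delta>0$ there is $\epsilon>0$ with the following property. If $|\alpha-\alpha_*|\le\epsilon$, $A$ is a Lipschitz $\epsilon$-solver with one output, and $G,G'$ are $\rho$-correlated, then*
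$$\limsup_{n\to\infty}\mathbb E\langle A(G,\omega),A(G',\omega)\rangle\le\delta .$$

*Proof.* Conditioning on $\omega$, we may assume that $A$ is deterministic. We may also clip it, at a cost $O(\epsilon)$.

Fix $r\in(0,1)$. Let $\varsigma^1$ and $\varsigma^3$ be conditionally independent $r$-correlated copies of a seed $\varsigma^2$. After fixing the signs, we obtain a Lipschitz $O(\epsilon)$-solver with three outputs and overlaps $\Phi(r),\Phi(r),\Phi(r^2)$.

Theorem 3 with accuracy $\delta'$ gives $\Phi(r)\le\Phi(r^2)+2\delta'+o(1)$. Iterate this $j$ times and use $\Phi(x)\le x+o(1)$. This gives
$$\Phi(r)\le2j\delta'+r^{2^j}+o(1).$$
For $r=\rho^{1/3}$, Lemma 10(b) gives
$$\Phi(r)\ge r\sum\rho^{|S|}\hat A_{i,S}^2=r\,\mathbb E\langle A(G),A(G')\rangle .$$
Choose $j$ large and then $\delta'$ small. ∎

## 6 Conclusion

We studied how the solutions found at the SBP's Lipschitz threshold are organized. For every margin $\kappa\ge1$, their overlaps are ultrametric up to signs, and every such pattern occurs. Their margins follow one universal functional of the branching Brownian motion on the overlap tree. The ultrametric structure postulated in [St26b] is therefore an actual property of these solutions.

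The converse in Theorem 4 is stated for $\epsilon$-solutions, as in [HSS26]; the rigidity statements include exact solutions. We have not identified $\alpha_*$ with the limit of the union bounds or of the parametric RDT values.

The hypothesis $\alpha_*>1$ rules out an initial phase in which an algorithm moves inside the kernel of $G$ at no cost. We expect such a phase to exist for small $\kappa$, and to allow non-ultrametric patterns among the smaller overlaps. We have not proved this.
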